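\documentclass[12pt,british]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{babel}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Fact-Finding on Arbitrary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Voters who know their position in a finite network search for a fact and relay it along links that fail independently. The hazard rate of discovery per unit of cost falls with effort. Suppose that each voter who searches would, with probability at least one half, come across the fact without effort. I show that then, on every network, polarisation of any voters lowers every voter's probability of being reached by a discovery made through search, and connectivity lowers total search. For polarisation, one half is the exact threshold. Any positive probability suffices if returns to search fall fast enough, at a rate independent of the network. With no lower bound on this probability, polarisation always lowers every voter's overall probability of learning the fact if and only if the network has no cycle of length four or more.
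\end{abstract}

\section{Introduction}

When a voter stops checking facts, her friends have more reason to check them. Their friends then have less reason, and so on through the network. Polarisation, which makes voters care less about facts, starts such a chain of adjustments. So does a new channel of communication, which lets voters rely on others. Can the net effect be signed without knowing who talks to whom?

\citet{ginzburg} models voters who search for a conclusive signal and relay it to their contacts. In his model all voters face the same distribution of the number of people they can hear from, so position in the network plays no role. Call a fact \emph{easy} if the hazard rate of discovery, per unit of cost, falls with effort. For easy facts, he finds that connectivity raises the share of informed voters and that polarisation lowers it.

This paper studies easy facts on an arbitrary finite network that voters know. Each link transmits with its own probability, independently of other links. Voters may differ in their preferences and in their ability to search. In games of this kind shocks usually have mixed effects. Take three voters on a line, and suppose that information travels only one step. If the first searches less, the second searches more, and the third gains. I give conditions under which relaying rules out such gains on all networks at once.

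The conditions concern a voter's \emph{baseline}, the probability that she comes across the fact with no effort. For the first two results it is enough that every voter who values information has a baseline of at least one half. Any positive lower bound on the baseline will do if returns to search fall fast enough. The required rate depends on that bound, but not on the number of voters, their degrees, or the reliability of their links.

The first result is that raising the reliability of any link lowers total search. With known preferences, quadratic costs, exponential discovery times and a baseline of at least one half, it also lowers the total loss from uninformed voting. If voters differ only in their positions, this means that the share of informed voters rises.

The second result is the main one. When any voters become more polarised, \emph{every} voter becomes less likely to be reached by a discovery made through search. The same holds for every group of voters. Others may search more in response, but they never more than make up for the loss, at any point of the network. The threshold of one half is exact: below it, and with no restriction on how fast returns fall, the conclusion fails on a star with four voters.

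The third result drops all conditions on the baseline, and looks at a voter's overall probability of learning the fact. Polarisation always lowers this probability for every voter if and only if the network has no cycle of length four or more.

The paper contributes to the literature on public goods in networks that began with \citet{bk}. For linear best replies and identical players, \citet{bkd} show that adding links lowers the largest equilibrium level of total effort. \citet{allouch} relates the effects of transfers to a Bonacich centrality that counts walks with alternating signs. In these papers benefits travel one step. Here they travel along every working path, and this is what makes it possible to sign the effect of one voter on each other voter.

Other papers let effects travel further than one step. \citet{amo} study investment in security against contagion, and \citet{board} study experimentation in large random networks. Another way to obtain monotone predictions is to limit what agents know about the network, as \citet{galeotti} and \citet{ginzburg} do. The first two results here place no restriction on the network, and voters know all of it.

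Finally, the proofs draw on percolation theory. They use a correlation inequality that was found in 2026 in the course of proving a conjecture of \citet{kn}. It comes from the machine-generated proofs of \citet{leder} and \citet{openai}, which build on \citet{bhk}, and it is presented by \citet{blanc}, \citet{gouere} and \citet{jorritsma}. I take that inequality as given. The new step is Lemma \ref{lem:max}, a maximum principle for the probabilities that two voters are connected and uninformed.

\section{Model}

There is a finite set $V$ of voters. Preferences follow \citet{ginzburg}. A state $\theta\in\{0,1\}$ equals $1$ with prior probability $\mu\in(0,1)$. Voter $i$ has a private type $\lambda_i\in[0,1]$. She receives $\theta-\lambda_i$ from voting For and zero from voting Against. Learning the state is therefore worth
\[
v_i=\min\{\mu,\lambda_i\}-\mu\lambda_i
\]
to her. Types are independent, and each voter has her own distribution, which may be degenerate. A voter \emph{becomes more polarised} if the distribution of $v_i$ falls in the sense of first-order stochastic dominance. This happens whenever her type moves away from $\mu$ in the sense of \citet{ginzburg}. She is \emph{passive} if $v_i=0$ with certainty.

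Effort $x\ge0$ costs $c_i(x)$ and yields a fully revealing signal with probability $\psi_i(x)<1$. Both functions are continuously differentiable, with positive derivatives for $x>0$, and $c_i(x)\to\infty$ as $x\to\infty$. Throughout the paper the fact is easy:
\[
h_i(x):=\frac{\psi_i'(x)}{c_i'(x)\,[1-\psi_i(x)]}\quad\text{is strictly decreasing for }x>0.
\]
I split the signal into two independent events. With probability $\psi_i(0)$, her baseline, the voter receives a \emph{free signal}. With probability $1-[1-\psi_i(x)]/[1-\psi_i(0)]$, her search yields a \emph{discovery}. At least one of these occurs with probability $\psi_i(x)$.

Each pair of voters has a reliability $p_{ij}=p_{ji}\in[0,1)$, and is a \emph{link} if $p_{ij}>0$. Links work independently with these probabilities. Let $K_i$ be the set of voters joined to $i$ by working links, directly or indirectly, including $i$ herself. For a group $S$, let $K_S=\bigcup_{i\in S}K_i$. Voter $i$ learns the state if someone in $K_i$ has a free signal or makes a discovery.

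Reliabilities, technologies and type distributions are common knowledge. Voters observe their own types and choose efforts simultaneously. Links and signals are then realised, information spreads, and votes are cast. The solution concept is Bayesian Nash equilibrium.

\paragraph{Discussion of modelling choices.}

\citet{ginzburg} gives link failures as one interpretation of his model. The model above makes this interpretation explicit, and lets effort depend on position. Passive voters never search, but they receive and relay information. No result restricts their baselines. The model thus covers an electorate in which a few attentive citizens do all the searching.

One specification serves as a benchmark. In the \emph{quadratic case}, the values $v_i$ are known, $\psi_i(x)=1-[1-\psi_i(0)]e^{-x}$, costs are $c_i(x)=\kappa x^2/2$, and $\psi_i(0)\ge1/2$ for every voter who is not passive.

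\section{Analysis}

\subsection{Equilibrium}

Let $e^{-z_i}$ be the probability, averaged over her types, that voter $i$ makes no discovery. I call $z_i\ge0$ her \emph{search intensity}, and $\sum_i z_i$ \emph{total search}. She has no signal of her own with probability $s_i=[1-\psi_i(0)]e^{-z_i}$. She remains uninformed with probability
\[
u_i(z)=\E\prod_{j\in K_i}s_j,
\]
and learns the state with probability $\pi_i=1-u_i$.

\begin{lem}\label{lem:eq}
There is a unique equilibrium. Its search intensities are the unique solution of
\begin{equation}\label{eq:eq}
z_i=\gamma_i\big(u_i(z)\big)\qquad\text{for all }i,
\end{equation}
where $\gamma_i\ge0$ is a continuous nondecreasing function that depends only on the technology and the type distribution of voter $i$. It is zero if she is passive, and it falls pointwise when she becomes more polarised. If $h_i(1-\psi_i)^{-m}$ is nonincreasing for some $m\ge0$, then $\log u-m\gamma_i(u)$ is nondecreasing in $u$.
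\end{lem}

Thus a voter searches harder when she is more likely to end up uninformed. The number $m$ bounds the strength of this response: the faster returns fall, the less she reacts.

The first two results use the following condition. For $q\in(0,1)$, let
\[
m(q)=\begin{cases}0&\text{if }q\ge1/2,\\ 10/q^3&\text{if }q<1/2.\end{cases}
\]
Voter $i$ \emph{satisfies} $C(q)$ if she is passive, or if $\psi_i(0)\ge q$ and $h_i(1-\psi_i)^{-m(q)}$ is nonincreasing. Since the fact is easy, $C(1/2)$ only asks for a baseline of at least one half. The condition does not involve the network.

\subsection{Effect of connectivity}

Connectivity increases when some reliabilities rise and none falls. This includes the creation of new links.

\begin{prop}\label{prop:con}
Suppose that, for some $q\in(0,1)$, all voters satisfy $C(q)$. On every network, an increase in connectivity weakly lowers total search. In the quadratic case, it weakly raises $\sum_i v_i\pi_i$.
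\end{prop}

At fixed efforts, a better link informs voters more often, and so they cut their search. Others then search more, but by less in total. In the quadratic case $z_i=v_iu_i/\kappa$, so total search is proportional to the total loss from uninformed voting. With equal values, the share of informed voters therefore rises.

\subsection{Effect of polarisation}

Write $z(K)=\sum_{j\in K}z_j$. A group $S\subseteq V$ is \emph{reached by search} if some member makes a discovery or hears of one. This has probability
\[
R_S=1-\E\,e^{-z(K_S)}.
\]
The group may be a single voter. At the other extreme, $R_V=1-e^{-z(V)}$ is an increasing function of total search. The following is the main result of the paper.

\begin{prop}\label{prop:pol}
Suppose that voter $k$ becomes more polarised and that, for some $q\in(0,1)$, all other voters satisfy $C(q)$. On every network, $R_S$ weakly falls for every group $S$. In the quadratic case, if values fall from $(v_i)$ to $(\hat v_i)$, then $\sum_i\hat v_i\pi_i$ weakly falls.
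\end{prop}

If all voters satisfy $C(q)$, the first statement can be applied repeatedly, so it covers polarisation of any set of voters. If values are equal across voters before and after the change, the second statement says that the share of informed voters falls.

The danger is overcompensation. When a well-connected voter withdraws, each of her many neighbours replaces part of her search, and together they might replace more than all of it. However, a neighbour misses her search only in the event that nobody else in the same component has a signal. If she has many neighbours and each has a sizeable baseline, this event is rare. The links that let many voters rely on her also make her dispensable.

The proof makes this exact. Rank voters by the size of their adjustments. Adding a lower-ranked voter to a component at most doubles the component's total adjustment. With a baseline of one half, it also at least halves the probability that the component is uninformed. For smaller baselines, the proof first rounds the adjustments to widely separated levels and then ranks voters at random within each level.

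The next result concerns the probabilities $\pi_i$, which also count free signals. It does not assume $C(q)$.

\begin{prop}\label{prop:cycle}
For a given set of links, the following are equivalent.
\begin{enumerate}
\item[(a)] There is no cycle of length four or more.
\item[(b)] For all reliabilities of these links, all technologies and all type distributions, polarisation of any set of voters weakly lowers $\pi_i$ for every voter $i$.
\end{enumerate}
Under (a), a new link between two disconnected parts of the network weakly raises every $\pi_i$.
\end{prop}

Consider again three voters on a line, now with relaying. The second voter replaces only part of the information that she used to get from the first. She therefore has less to pass on, and the third voter loses too. On a cycle of length four, two intermediaries each replace the lost information. Their discoveries are independent, whereas the information they used to relay was often duplicated. The voter opposite can then gain.

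\section{Discussion}

\subsection{Interpretation of Results}

Proposition \ref{prop:pol} says that polarisation in one part of society cannot improve the access of any other part to the results of search. In one variant of the model, this is a statement about knowledge. Suppose that a free signal is a tip which circulates on the network but convinces only attentive citizens, while passive voters need a documented discovery. Incentives are unchanged, and $R_{\{i\}}$ is then the probability that a passive voter $i$ learns the fact.

In the model as stated, $R_{\{i\}}$ and $\pi_i$ differ. I do not know whether a baseline of one half makes each $\pi_i$ monotone on networks with long cycles. The example behind Proposition \ref{prop:cycle} has baselines of zero, so it does not settle this. The results also say nothing about facts for which $h_i$ is increasing.

\subsection{Relaxing the Baseline Requirement}

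The value $10/q^3$ is large, and I do not claim that it is the best possible. However, two features of $m(q)$ are unavoidable: it must be positive below one half, and it must be unbounded as $q$ tends to zero.

\begin{prop}\label{prop:sharp}
In each of the following cases, there is a star network in which every leaf has baseline $q$ and nonincreasing $h_i(1-\psi_i)^{-m}$, and polarisation of the centre strictly raises $R_V$:
\begin{enumerate}
\item[(a)] $q<1/2$ is given and $m>0$ is small enough, in which case three leaves suffice;
\item[(b)] $m>0$ is given and $q>0$ is small enough.
\end{enumerate}
\end{prop}

\subsection{The Volunteer Dilemma}

In the symmetric equilibrium of the volunteer's dilemma \citep{diekmann}, a larger group is less likely to produce any volunteer. Proposition \ref{prop:con} is a counterpart for networks with heterogeneous players. Under its conditions, every improvement in communication weakly lowers $R_V$, the probability that anybody's search succeeds. The quadratic case shows that the electorate can still be better informed, because each signal travels further.

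\begin{thebibliography}{99}

\bibitem[Acemoglu et~al.(2016)]{amo} Acemoglu, D., A. Malekian and A. Ozdaglar (2016). Network security and contagion. \emph{Journal of Economic Theory} 166, 536--585.

\bibitem[Allouch(2015)]{allouch} Allouch, N. (2015). On the private provision of public goods on networks. \emph{Journal of Economic Theory} 157, 527--552.

\bibitem[Blanc-Renaudie(2026)]{blanc} Blanc-Renaudie, A. (2026). Notes on Kozma and Nitzan's proof of $\theta(p_c)=0$. arXiv:2610.10502.

\bibitem[Board and Meyer-ter-Vehn(2024)]{board} Board, S. and M. Meyer-ter-Vehn (2024). Experimentation in networks. \emph{American Economic Review} 114, 2940--2980.

\bibitem[Bramoull\'e and Kranton(2007)]{bk} Bramoull\'e, Y. and R. Kranton (2007). Public goods in networks. \emph{Journal of Economic Theory} 135, 478--494.

\bibitem[Bramoull\'e et~al.(2014)]{bkd} Bramoull\'e, Y., R. Kranton and M. D'Amours (2014). Strategic interaction and networks. \emph{American Economic Review} 104, 898--930.

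\bibitem[Diekmann(1985)]{diekmann} Diekmann, A. (1985). Volunteer's dilemma. \emph{Journal of Conflict Resolution} 29, 605--610.

\bibitem[Galeotti et~al.(2010)]{galeotti} Galeotti, A., S. Goyal, M. O. Jackson, F. Vega-Redondo and L. Yariv (2010). Network games. \emph{Review of Economic Studies} 77, 218--244.

\bibitem[Ginzburg(2025)]{ginzburg} Ginzburg, B. (2025). Fact-finding in social networks. arXiv:2509.15454.

\bibitem[Gou\'er\'e(2026)]{gouere} Gou\'er\'e, J.-B. (2026). On the proof of the Kozma-Nitzan conjecture. arXiv:2610.30063.

\bibitem[Jorritsma(2026)]{jorritsma} Jorritsma, J. (2026). Exploration-based proof of the Kozma-Nitzan inequality. arXiv:2612.12949.

\bibitem[Kozma and Nitzan(2024)]{kn} Kozma, G. and S. Nitzan (2024). A reduction of the $\theta(p_c)=0$ problem to a conjectured inequality. arXiv:2401.12397.

\bibitem[Leder(2026)]{leder} Leder, J. (2026). $\theta(p_c)=0$ for Bernoulli bond percolation on $\mathbb{Z}^d$ in all dimensions $d\ge2$, in Lean 4 / Mathlib. Repository anthropics/formal-math.

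\bibitem[OpenAI(2026)]{openai} OpenAI (2026). Critical bond and site percolation on the cubic lattice. Preprint, repository openai/math.

\bibitem[van den Berg et~al.(2006)]{bhk} van den Berg, J., O. H\"aggstr\"om and J. Kahn (2006). Some conditional correlation inequalities for percolation and related processes. \emph{Random Structures and Algorithms} 29, 417--435.

\bibitem[van den Berg and Kahn(2001)]{vdbk} van den Berg, J. and J. Kahn (2001). A correlation inequality for connection events in percolation. \emph{Annals of Probability} 29, 123--126.

\end{thebibliography}

\section*{Appendix}

For a vector $b$ and a set $K\subseteq V$, write $b(K)=\sum_{j\in K}b_j$. A function of sets is \emph{increasing} if it weakly increases under inclusion. Given $z\ge0$, define
\[
\beta(K)=\prod_{j\in K}[1-\psi_j(0)],\qquad \cE_i[g]=\E\big[g(K_i)\,e^{-z(K_i)}\big].
\]
Let $M_{ij}$ be the probability that $j\in K_i$ and $i$ is uninformed. Then $M$ is symmetric with nonnegative entries, and
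\[
M_{ij}=-\frac{\partial u_i}{\partial z_j},\qquad M_{ii}=u_i=\cE_i[\beta],\qquad (Mb)_i=\cE_i[b(\cdot)\beta].
\]
Let $P(K)$ be the probability that $K$ is a component of the working network. Then
\[
b^\top Mb=\sum_KP(K)\beta(K)e^{-z(K)}b(K)^2.
\]
Every singleton has $P(K)>0$, so $M$ is positive definite.

\subsection*{Proof of Lemma \ref{lem:eq}.}

Let $Q=u_i/s_i\in(0,1]$ be the probability that nobody else informs $i$. It does not depend on her own strategy. Drop the index $i$. A voter with value $v$ maximises $a\psi(x)-c(x)$, where $a=vQ$. The ratio $\psi'/c'=h(1-\psi)$ is strictly decreasing and $c$ is unbounded. Hence the maximiser $x(a)$ is unique, continuous and nondecreasing.

Put $\sigma(a)=1-\psi(x(a))$. Where $x(a)=0$, $\sigma$ is constant. Where $x(a)>0$, $x$ is strictly increasing, and the first-order condition reads
\begin{equation}\label{eq:foc}
a\,\sigma(a)=1/h(x(a)).
\end{equation}
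So $a\sigma(a)$ is strictly increasing throughout. It follows that $\bar\sigma(Q)=\E\,\sigma(vQ)$ is continuous, positive and nonincreasing, and that $Q\bar\sigma(Q)$ is strictly increasing. For $u\in[0,\bar\sigma(1)]$, let $Q(u)$ solve $Q\bar\sigma(Q)=u$. For larger $u$, let $Q(u)=1$. Define
\[
\gamma(u)=\log\frac{1-\psi(0)}{\bar\sigma(Q(u))}.
\]
This function is continuous, nonnegative and nondecreasing, and it is zero for a passive voter.

Best responses give $s=\bar\sigma(Q)$, which implies $z=\gamma(u)$. Conversely, let $z=\gamma(u)$, so that $s=\bar\sigma(Q(u))$. We cannot have $u>\bar\sigma(1)$, as this would give $s<u$. Hence $Q(u)s=u=Qs$, and $s=\bar\sigma(Q)$. Equilibria therefore correspond one to one to solutions of (\ref{eq:eq}).

Polarisation raises $\bar\sigma$ pointwise. This lowers $Q(u)$, raises $\bar\sigma(Q(u))$, and so lowers $\gamma$.

Suppose that $h(1-\psi)^{-m}$ is nonincreasing. By (\ref{eq:foc}), $a\sigma(a)^{1+m}$ is nondecreasing. Hence $Q^{1/(1+m)}\sigma(vQ)$ is nondecreasing in $Q$ for each $v$, and so is its expectation. Thus $Q\bar\sigma(Q)\cdot\bar\sigma(Q)^m$ is nondecreasing, which means that $\log u-m\gamma(u)$ is nondecreasing.

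A solution of (\ref{eq:eq}) exists by Brouwer's theorem on $\prod_i[0,\gamma_i(1)]$. If $z\ne z'$ were two solutions, monotonicity of each $\gamma_i$ would give $(z-z')^\top(u(z)-u(z'))\ge0$. This is impossible, because the Jacobian $-M$ of $u$ is negative definite. \qed

\subsection*{A maximum principle.}

I use the following known result \citep[Proposition 1, Lemma 1 and equation (18)]{jorritsma}. Consider a finite graph whose edges are open independently, with probabilities in $(0,1)$. Let $a_0,\dots,a_n$ and $o$ be distinct vertices. Let $C_r$ be the open cluster of $a_r$, and let $A_r$ be the event that it contains none of $a_0,\dots,a_{r-1}$. Define, backwards from $r=n$,
\begin{equation}\label{eq:omega}
\omega_r=\Pr(o\in C_r\mid A_r)-\sum_{l>r}\omega_l\Pr(a_l\in C_r\mid A_r).
\end{equation}
Then every $\omega_r$ is nonnegative, and for every $r$ and every increasing real function $F$,
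\begin{equation}\label{eq:known}
\E\Big[F(C_r)\Big(\one\{o\in C_r\}-\sum_{l\ge r}\omega_l\one\{a_l\in C_r\}\Big)\one_{A_r}\Big]\ge0.
\end{equation}

The next lemma restates this for the model. Given a list $a_1,\dots,a_n$ of distinct voters, the \emph{cell} of $a_r$ is the family of subsets of $V$ that contain $a_r$ and none of $a_1,\dots,a_{r-1}$.

\begin{lem}\label{lem:kn}
Take such a list, and a voter $o$ outside it. There are weights $\omega_r\ge0$ such that
\[
\cE_o[g]\ge\sum_{r=1}^n\omega_r\,\cE_{a_r}[g]
\]
for every $g$ that is increasing on each cell and nonnegative on sets that miss the list. The weight $\omega_r$ does not depend on the order of $a_1,\dots,a_{r-1}$.
\end{lem}

\begin{proof}
Add a vertex $a_0$, joined to each $j$ with probability $1-e^{-z_j}$, and omit edges of probability zero. A set $K\subseteq V$ is a cluster of the new graph with probability $P(K)e^{-z(K)}$. For $r\ge1$, apply (\ref{eq:known}) to the increasing function
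\[
F(C)=g\big((C\cup\{a_r\})\setminus\{a_0,\dots,a_{r-1}\}\big).
\]
This gives
\[
\sum_{K\text{ in the cell of }a_r}P(K)e^{-z(K)}g(K)\Big(\one\{o\in K\}-\sum_{l:\,a_l\in K}\omega_l\Big)\ge0.
\]
The corresponding sum over sets that miss the list is also nonnegative. Adding all these sums proves the inequality. The last claim follows from (\ref{eq:omega}).
\end{proof}

Call a vector $\Phi$ \emph{admissible} if $\Phi_i=\cE_i[f]$ for all $i$, for some nonnegative increasing $f$. The vector $\one$ of ones is admissible, with $f(K)=e^{z(K)}$.

\begin{lem}[Maximum principle]\label{lem:max}
Let $q\in(0,1)$ and $m=m(q)$, and let $\Phi$ be admissible. Let $b\ge0$ be such that every $j$ with $b_j>0$ satisfies
\begin{equation}\label{eq:sub}
\psi_j(0)\ge q\qquad\text{and}\qquad (Mb)_j+m\,u_jb_j\le\Phi_j.
\end{equation}
Then $(Mb)_o\le\Phi_o$ for every voter $o$.
\end{lem}

\begin{proof}
We may assume $b_o=0$. Let $f$ be the function that represents $\Phi$.

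Suppose first that $q\ge1/2$. List the support of $b$ in decreasing order of $b_j$. Let $K$ and $K\cup\{l\}$ lie in the cell of $a_r$, with $l\notin K$. If $b_l=0$, adding $l$ leaves $b(K)$ unchanged and does not raise $\beta(K)$. If $b_l>0$, then $b_l\le b_{a_r}\le b(K)$, so adding $l$ at most doubles $b(K)$, while it at least halves $\beta(K)$. Hence $g=f-b(\cdot)\beta$ is increasing on each cell. It equals $f$ on sets that miss the list. By Lemma \ref{lem:kn},
\[
\Phi_o-(Mb)_o\ge\sum_r\omega_r\big[\Phi_{a_r}-(Mb)_{a_r}\big]\ge0.
\]

Now let $q<1/2$, and write $N=M+m\diag(u)$. The proof has three steps.

\emph{Step 1: an extremal vector.} Consider all $b'\ge0$ that are supported in the support of $b$ and satisfy $(Nb')_j\le\Phi_j$ whenever $b'_j>0$. This set contains $b$ and is closed. It is bounded, since $N$ has nonnegative entries and a positive diagonal. Let $b^*$ maximise $(Mb')_o$ over it, and let $B$ be the support of $b^*$. If $B$ is empty, then $(Mb)_o\le0\le\Phi_o$.

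Otherwise, $b^*$ also maximises $(Mb')_o$ over $b'\in\mathbb{R}^B_+$ subject to $N_{BB}b'\le\Phi_B$. All its coordinates on $B$ are positive. By linear programming duality and complementary slackness, there is $y\in\mathbb{R}^B_+$ with $N_{BB}y=M_{Bo}$ and $y^\top\Phi_B=(Mb^*)_o$. Consequently, for every $w$ supported in $B$,
\begin{equation}\label{eq:super}
(Nw)_j\ge\Phi_j\text{ for all }j\in B\quad\Longrightarrow\quad (Mw)_o=y^\top N_{BB}w\ge(Mb)_o.
\end{equation}
It remains to find such a $w$ with $(Mw)_o\le\Phi_o$.

\emph{Step 2: rounding.} Put $\rho=2/q^2$ and $L=5/q$, so that $\rho L=m$. Let $w$ minimise
\[
\tfrac12w^\top\big(M+L\diag(u)\big)w-\Phi^\top w
\]
over vectors supported in $B$ whose coordinates are zero or integer powers of $\rho$. This set is closed and the objective is coercive, so a minimiser exists. Write $\Delta_j=\Phi_j-(Mw)_j$. Changing $w_j$ by $t$ changes the objective by
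\[
t\,(Lu_jw_j-\Delta_j)+\tfrac12t^2(L+1)u_j,
\]
which must be nonnegative for every feasible $t$. If $w_j>0$, the choices $t=-w_j$ and $t=(\rho-1)w_j$ give
\begin{equation}\label{eq:round}
\frac2q\le\frac{L-1}{2}\le\frac{\Delta_j}{u_jw_j}\le L+\frac{(\rho-1)(L+1)}2\le m.
\end{equation}
If $j\in B$ and $w_j=0$, arbitrarily small positive values of $t$ are feasible, so $\Delta_j\le0$. In both cases $(Nw)_j\ge\Phi_j$, and (\ref{eq:super}) applies.

\emph{Step 3: a random order.} Put $\varepsilon=q/2$. Mark each voter in the support of $w$ independently with probability $\varepsilon$. List the support in decreasing order of $w_j$. Among equal values put marked voters first, and break remaining ties by a fixed order. Write $\omega(j)$ for the weight that Lemma \ref{lem:kn} gives to voter $j$.

For a set $K$ that meets the support, let $t=\max_{j\in K}w_j$. Let $T\subseteq K$ be the set of voters attaining this maximum, and let $n=|T|$. Let $\chi=1$ if $T$ contains a marked voter, and $\chi=0$ otherwise. Define
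\begin{equation}\label{eq:tilde}
\tilde w(K)=w(K)+t\,(n-\varepsilon)\Big(\frac{\chi}{1-(1-\varepsilon)^n}-1\Big).
\end{equation}
For other sets, let $\tilde w(K)=0$. The mean of $\tilde w(K)$ over the marks is $w(K)$. We can also write (\ref{eq:tilde}) as
\[
\tilde w(K)=w(K\setminus T)+\varepsilon t+\chi\,t\,\alpha_n,\qquad \alpha_n=\frac{1-\varepsilon/n}{\varepsilon\cdot\frac1n\sum_{i=0}^{n-1}(1-\varepsilon)^i}.
\]
The numerator of $\alpha_n$ lies in $[1-\varepsilon,1]$. When $n$ rises by one, the average in the denominator is multiplied by at least $1-\varepsilon$. Hence
\[
\alpha_{n+1}/\alpha_n\le(1-\varepsilon)^{-2}\le(1-q)^{-1}.
\]

I claim that $\tilde w\beta$ is decreasing on each cell. On a cell, $t$ and $\chi$ are constant. Add a voter $l$ to $K$, staying in the cell. If $w_l=0$, then $\tilde w$ is unchanged. If $0<w_l<t$, then $w_l\le t/\rho=q\varepsilon t\le q\tilde w(K)$. If $w_l=t$, then $\alpha_n$ is replaced by $\alpha_{n+1}$. In the last two cases $\tilde w$ is multiplied by at most $(1-q)^{-1}$, while $\beta$ is multiplied by at most $1-q$. This proves the claim.

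For each realisation of the marks, Lemma \ref{lem:kn} with $g=f-\tilde w\beta$ now gives
\begin{equation}\label{eq:random}
\Phi_o-\cE_o[\tilde w\beta]\ge\sum_{j:\,w_j>0}\omega(j)\big(\Delta_j-X_j-Y_j\big).
\end{equation}
Here $X_j$ and $Y_j$ are the parts of $\cE_j[(\tilde w-w(\cdot))\beta]$ that come from sets with $t=w_j$ and with $t>w_j$, respectively.

Since $1-(1-\varepsilon)^n\ge n\varepsilon(1-\varepsilon)^n$, equation (\ref{eq:tilde}) gives $\tilde w(K)-w(K)\le t/\varepsilon$. So $X_j\le u_jw_j/\varepsilon\le\Delta_j$, by (\ref{eq:round}).

The variable $Y_j$ has mean zero, and depends only on the marks of voters $l$ with $w_l>w_j$. All of these voters precede $j$, and their marks affect only their order among themselves. By the last statement of Lemma \ref{lem:kn}, $\omega(j)$ does not depend on these marks. So $\omega(j)Y_j$ has mean zero.

Averaging (\ref{eq:random}) over the marks gives $\Phi_o-(Mw)_o\ge0$. Together with (\ref{eq:super}), this completes the proof.
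\end{proof}

\begin{lem}\label{lem:pos}
Let $\Phi$ be admissible, let $D=\diag(D_j)$ be nonnegative, and let $\xi=(I+MD)^{-1}\Phi$. Suppose that every $j\ne k$ with $D_j>0$ has $\psi_j(0)\ge q$ and $m(q)u_jD_j\le1$. Then $\xi_k\ge0$.
\end{lem}

\begin{proof}
The matrix $I+MD=M(M^{-1}+D)$ is invertible. Let $D'$ be $D$ with its $k$th entry set to zero, and let $\xi'=(I+MD')^{-1}\Phi$. We have $(I+MD')\xi=\Phi-D_k\xi_kMe_k$, where $e_k$ is the $k$th unit vector. Hence
\begin{equation}\label{eq:own}
\xi_k\big(1+D_k\,[(M^{-1}+D')^{-1}]_{kk}\big)=\xi'_k,
\end{equation}
and $\xi_k$ has the sign of $\xi'_k$.

By Brouwer's theorem, there is $b\ge0$ with $b_j=D'_j\max\{\Phi_j-(Mb)_j,0\}$ for all $j$. If $b_j>0$, then $\Phi_j-(Mb)_j=b_j/D_j\ge m(q)u_jb_j$, so (\ref{eq:sub}) holds. Lemma \ref{lem:max} gives $\Phi-Mb\ge0$. Therefore $b=D'(\Phi-Mb)$, which means that $\xi'=\Phi-Mb\ge0$.
\end{proof}

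\subsection*{Comparing equilibria.}

The last paragraph of the proof of Lemma \ref{lem:eq} applies to any continuous, nonnegative and nondecreasing functions $\gamma_i$. By compactness and uniqueness, the solution of (\ref{eq:eq}) is continuous in the reliabilities, and in $\gamma$ under uniform convergence on $[0,1]$.

The function $\eta^{-1}\int_0^\eta\gamma_i(ue^{-t})\,dt$ converges to $\gamma_i$ in this sense as $\eta\to0$. For $u>0$ it has the continuous derivative $[\gamma_i(u)-\gamma_i(ue^{-\eta})]/(\eta u)$. This smoothing preserves pointwise inequalities and the properties in Lemma \ref{lem:eq}. To prove weak inequalities, we may thus assume that each $\gamma_i$ is continuously differentiable for $u>0$.

Join the old and the new values of $(\gamma,p)$ by a line segment with parameter $t\in[0,1]$. Along it, put
\[
D=\diag\big(\gamma_i'(u_i)\big),\qquad \delta_i=\frac{\partial\gamma_i}{\partial t}(u_i),\qquad \ell_i=-\frac{\partial u_i}{\partial t},
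\]
where the last derivative holds $z$ fixed. By the implicit function theorem, the solution is differentiable in $t$, with $\dot z=D\dot u+\delta$ and $\dot u=-M\dot z-\ell$. Hence, for any vector $\Phi$ and $\xi=(I+MD)^{-1}\Phi$,
\begin{equation}\label{eq:path}
\dot z=(I+DM)^{-1}(\delta-D\ell),\qquad \Phi^\top\dot z=\xi^\top(\delta-D\ell).
\end{equation}
By Lemma \ref{lem:eq}, a voter $j$ who satisfies $C(q)$ meets the hypothesis of Lemma \ref{lem:pos} at every point of the segment.

\subsection*{Proof of Proposition \ref{prop:con}.}

Here $\delta=0$. Also $\ell\ge0$, since higher reliabilities enlarge every $K_i$ stochastically. Take $\Phi=\one$. Applying Lemma \ref{lem:pos} to each voter gives $\xi\ge0$. By (\ref{eq:path}), $\one^\top\dot z=-\xi^\top D\ell\le0$.

In the quadratic case all voters satisfy $C(1/2)$, and the first-order condition is $\kappa z_i=v_iu_i$. So $\sum_iv_i\pi_i=\sum_iv_i-\kappa\sum_iz_i$ weakly rises. \qed

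\subsection*{Proof of Proposition \ref{prop:pol}.}

Let $\Phi$ be the gradient of $R_S$ with respect to $z$, so that
\[
\Phi_i=\E\big[\one\{K_i\cap S\ne\emptyset\}\,e^{-z(K_S)}\big].
\]
For $K\subseteq V$, let $H(K)$ be the set of voters joined to $S\setminus K$ by working paths inside $V\setminus K$, including the members of $S\setminus K$. Conditional on $K_i=K$, links inside $V\setminus K$ keep their original distribution. Hence $\Phi_i=\cE_i[f]$, where
\[
f(K)=\one\{K\cap S\ne\emptyset\}\;\E\,e^{-z(H(K))}.
\]
For each realisation of the links, $H(K)$ shrinks as $K$ grows. So $f$ is increasing, and $\Phi$ is admissible.

When voter $k$ becomes more polarised, $\ell=0$ and $\delta=\delta_ke_k$ with $\delta_k\le0$. By (\ref{eq:path}) and Lemma \ref{lem:pos}, $\dot R_S=\xi_k\delta_k\le0$.

In the quadratic case, let $u_i^*$ be the probability that $i$ is uninformed in the old equilibrium. Consider the functions
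\[
\gamma_i(u)=\hat v_iu/\kappa+t\delta_i,\qquad \delta_i=(v_i-\hat v_i)u_i^*/\kappa\ge0.
\]
The solution of (\ref{eq:eq}) is the new equilibrium at $t=0$ and the old one at $t=1$. Along this segment $D=\diag(\hat v_i/\kappa)$ is constant, and $\xi=(I+MD)^{-1}\one\ge0$ by Lemma \ref{lem:pos}. Therefore
\[
\one^\top D\dot u=-\one^\top DM(I+DM)^{-1}\delta=-(MD\xi)^\top\delta\le0.
\]
So $\sum_i\hat v_iu_i$ is weakly larger in the new equilibrium. \qed

\subsection*{A family of examples.}

Give each voter who is not passive a known value $v_i\in(0,\mu(1-\mu))$, and let
\[
\psi_i(x)=1-[1-\psi_i(0)]e^{-x},\qquad c_i'(x)=\kappa_ie^{m_ix},\qquad m_i>0.
\]
Then $h_i$ is strictly decreasing and $h_i(1-\psi_i)^{-m_i}$ is constant. At positive effort, the first-order condition is $z_i=m_i^{-1}\log(v_iu_i/\kappa_i)$. Any positive intensities for these voters therefore form the equilibrium for a suitable choice of the $\kappa_i$. At that equilibrium $D_i=1/(m_iu_i)$. The effect of a small fall in $v_k$ is given by (\ref{eq:path}), with $\ell=0$, $\delta=\delta_ke_k$ and $\delta_k<0$.

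\subsection*{Proof of Proposition \ref{prop:cycle}.}

When $\ell=0$, equation (\ref{eq:path}) gives $\dot u=-Z\delta$, where
\[
Z=M(I+DM)^{-1}=(M^{-1}+D)^{-1}.
\]

\emph{(a) implies (b).} I show that $M^{-1}$ has nonpositive off-diagonal entries. Then $M^{-1}+D$ is a symmetric positive definite matrix with nonpositive off-diagonal entries, and such a matrix has a nonnegative inverse. So $Z\ge0$, and $\delta\le0$ gives $\dot u\ge0$.

The matrix $M$ is block diagonal across disconnected parts, so assume that the network is connected. Suppose that $V=V_1\cup V_2$ with $V_1\cap V_2=\{j\}$, and that no link joins $V_1\setminus\{j\}$ to $V_2\setminus\{j\}$. Conditional on $j$ being uninformed, the two sides are independent. Hence $M_{ik}=M_{ij}M_{jk}/M_{jj}$ for $i\in V_1$ and $k\in V_2$. Multiplying by each column of $M$ then verifies that
\[
M^{-1}=(M_{V_1V_1})^{-1}+(M_{V_2V_2})^{-1}-e_je_j^\top/M_{jj},
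\]
where the smaller inverses are padded with zeros. The last term is diagonal.

Repeating this reduces the claim to principal submatrices indexed by pieces of the network that have no cut vertex. Under (a), these pieces have at most three voters. For one or two voters the claim is immediate. For three voters $i,j,k$, the $(i,k)$ entry of the inverse has the sign of $M_{ij}M_{jk}-M_{ik}M_{jj}$.

\citet{vdbk} prove that, in independent bond percolation, the events that $j$ is joined to $i$ and that $j$ is joined to $k$ are positively correlated, conditional on $j$ not being joined to a given vertex. Take that vertex to be a new one, linked to each voter $l$ with probability $1-s_l$. Then
\[
M_{ij}M_{jk}\le M_{jj}\Pr(i,k\in K_j,\ j\text{ is uninformed})\le M_{jj}M_{ik},
\]
as required.

\emph{A new link.} Suppose that it joins $j$ to a voter in another part. Fix the new equilibrium intensities. For voters in the part containing $j$, the link acts exactly as an extra intensity $\zeta\ge0$ at $j$. Their new probabilities $u_i$ are thus those of the solution of (\ref{eq:eq}) on that part alone, with $\gamma_j$ replaced by $\gamma_j+\zeta$. Since $Z\ge0$, they are weakly lower than before. The same holds for the other part.

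\emph{(b) implies (a).} Suppose that there is a cycle of length four or more, with consecutive voters $1,2,3,4$. Let all baselines be zero, and let all voters except $1$, $2$ and $4$ be passive.

Consider first a limiting case. Give reliability $1/2$ to the links $12$, $23$, $34$ and to the other link of the cycle at voter $1$. Give reliability one to the rest of the cycle, and zero to all other links. Take $z=0$, $D_1=0$ and $D_2=D_4=1/m$. Then $M_{12}=M_{23}=M_{34}=M_{14}=9/16$ and $M_{13}=M_{24}=7/16$. With $B=\{2,4\}$,
\[
Z_{31}=M_{31}-M_{3B}(M_{BB}+mI)^{-1}M_{B1}=\frac7{16}-\frac{2\,(9/16)^2}{23/16+m}.
\]
This is negative for $m<1/112$.

The matrix $I+DM$ is invertible whenever $M$ is positive semidefinite, so $Z=M(I+DM)^{-1}$ is continuous at this limit. Hence $Z_{31}<0$ also for nearby reliabilities in $(0,1)$ and small positive $z_1,z_2,z_4$ and $D_1$. The family of examples realises these values in equilibrium. A small fall in $v_1$ then strictly lowers $u_3$, contrary to (b). \qed

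\subsection*{Proof of Proposition \ref{prop:sharp}.}

Use the family of examples on a star with centre $k$, with $d\ge3$ leaves, and with reliability $p$ on each link. Let the centre have baseline zero. Let each leaf have baseline $q$, parameter $m$, and $s_j=s<1-q$. Put $a=1-p+ps$. In the limit $z_k\to0$, for distinct leaves $j$ and $l$,
\[
M_{kj}=psa^{d-1},\qquad M_{jl}=p^2s^2a^{d-2},\qquad M_{jj}=s(1-p+pa^{d-1}).
\]
Take $\Phi=\one$. By (\ref{eq:own}), $\xi_k$ has the sign of
\[
\xi_k'=1-\frac{d\,M_{kj}}{(1+m)M_{jj}+(d-1)M_{jl}}.
\]
Since $a-ps=1-p$, this is the sign of
\begin{equation}\label{eq:star}
m\,(1-p+pa^{d-1})+(1-p)\big[1-(d-1)pa^{d-2}\big].
\end{equation}

For (a), take $d=3$ and $s\in(1/2,1-q)$, and choose $p<1$ with $2ps>1$. As $a\ge s$, expression (\ref{eq:star}) is negative for all small $m$.

For (b), take $p=1/2$ and $d>4m+3$. Then (\ref{eq:star}) is negative at $s=1$, and hence at some $s<1$. Any $q<1-s$ will do.

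In both cases $\xi_k<0$ for small positive $z_k$, by continuity. By (\ref{eq:path}), a small fall in $v_k$ strictly raises total search, and with it $R_V$. \qed

\end{document}
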